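# EXACT CONTROL CONDITIONS AND A NON-BOREL DICHOTOMY FOR THE RELAXED EXTRAGRADIENT-LIKE METHOD AND HALPERN'S ITERATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strongly convergent relaxed extragradient-like method of Ceng and Petruşel for a general system of generalized mixed equilibria and a $k$-strict pseudocontraction on a bounded closed convex subset of a real Hilbert space. We assume that $\alpha_n\in[0,1)$ tends to zero, that $(\gamma_n+\delta_n)k\le\gamma_n\le K\delta_n$ for some constant $K$, and that the contraction constant is less than $(1-k)/(1+k)$. We give a necessary and sufficient condition on the control sequences for convergence on every problem, and deduce a dichotomy. For fixed $\{\beta_n\},\{\gamma_n\},\{\delta_n\}$, either convergence is equivalent to $\sum\alpha_n\delta_n=\infty$, or the sequences $\{\alpha_n\}$ that give convergence form a complete coanalytic set, which no Borel condition can describe. Halpern's iteration is a special case. We determine its admissible parameters in $[0,1)$ exactly for Hilbert spaces, and show that it falls under the second alternative.

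*2020 Mathematics Subject Classification*: 47J25, 47H09, 47H25, 49J40, 03E15.

*Key words and phrases*: Relaxed extragradient-like method, Generalized mixed equilibria, Halpern iteration, Nonlinear ergodic theorem, Complete coanalytic set.

## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$. We write $\mathrm{Fix}(S)$ for the fixed point set of a mapping $S$, and $P_E$ for the metric projection onto $E$. For $k\in[0,1)$, a *$k$-strict pseudocontraction* is a mapping $S:C\to C$ with
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.$$
For $\eta>0$, a mapping $A:C\to H$ is *$\eta$-inverse strongly monotone* when $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ on $C$.

Following work of Ceng, Wang and Yao [2] and of Ceng and Yao [3], Ceng and Petruşel [1] studied the pairs $(\bar x,\bar y)\in C\times C$ satisfying
$$\tag{1.1}\begin{cases}F(\bar x,x)+\phi(x)-\phi(\bar x)+\langle A\bar y,x-\bar x\rangle+\frac1\lambda\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\ G(\bar y,y)+\psi(y)-\psi(\bar y)+\langle B\bar x,y-\bar y\rangle+\frac1\mu\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}$$
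The data are as follows.

- The bifunctions $F,G:C\times C\to\mathbf R$ vanish on the diagonal and are monotone. They are weakly upper semicontinuous in the first variable, and convex and lower semicontinuous in the second.
- The functions $\phi,\psi:C\to\mathbf R$ are convex and lower semicontinuous.
- The mappings $A$ and $B$ are $\eta_1$- and $\eta_2$-inverse strongly monotone, with $0<\lambda<2\eta_1$ and $0<\mu<2\eta_2$.

Let $\Xi$ be the set of first components of solutions of (1.1). A *$(k,\rho)$-problem* consists of such a system, a $k$-strict pseudocontraction $S$ with $\mathrm{Fix}(S)\cap\Xi\ne\emptyset$, a $\rho$-contraction $Q:C\to C$, and a point $x_0\in C$. Its *solution* is the unique point $x^*$ with $x^*=P_{\mathrm{Fix}(S)\cap\Xi}Qx^*$. With the resolvents recalled in Lemma 2.1, Algorithm II of [1] reads
$$\tag{1.2}\begin{cases}z_n=T_\mu^{(G,\psi)}(x_n-\mu Bx_n),\\ y_n=\alpha_nQx_n+(1-\alpha_n)T_\lambda^{(F,\phi)}(z_n-\lambda Az_n),\\ x_{n+1}=\beta_nx_n+\gamma_nT_\lambda^{(F,\phi)}(z_n-\lambda Az_n)+\delta_nSy_n.\end{cases}$$
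We call the four control sequences *admissible* if $x_n\to x^*$ in norm for every $(k,\rho)$-problem in every real Hilbert space. The following result extends a theorem of Yao, Liou and Kang [4].

**Theorem 1.1** ([1, Theorem 4.1]). *For $\rho<\frac12$, sequences in $[0,1]$ with the following properties are admissible:*

(i) $\beta_n+\gamma_n+\delta_n=1$ *and* $(\gamma_n+\delta_n)k\le\gamma_n<(1-2\rho)\delta_n$;

(ii) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$ *and* $\liminf\delta_n>0$;

(iv) $\frac{\gamma_{n+1}}{1-\beta_{n+1}}-\frac{\gamma_n}{1-\beta_n}\to0$.

It is natural to ask which conditions are really needed. This question is old even for the simplest case of (1.2). If the system is trivial, $k=0$, $\beta_n=\gamma_n=0$ and $Q\equiv u$, the method becomes Halpern's iteration
$$\tag{1.3}h_{n+1}=\alpha_nu+(1-\alpha_n)Sh_n.$$
Halpern [5] observed in 1967 that (ii) is necessary for (1.3). Sufficient conditions were found by Lions [6], Wittmann [7] and Xu [8], and they restrict the variation of $\{\alpha_n\}$. For averaged mappings (ii) alone suffices, as Chidume and Chidume [9] and Suzuki [10] proved. For general nonexpansive mappings it does not. Suzuki [11], addressing a problem of Reich [12], obtained a stronger necessary condition, but a gap to Wittmann's sufficient condition remained. To our knowledge, no necessary and sufficient condition has been published, even in Hilbert spaces.

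We work under the following assumptions, the last two of which follow from (i):

(P1) $\alpha_n\in[0,1)$ and $\alpha_n\to0$;

(P2) $\beta_n,\gamma_n,\delta_n\ge0$, $\beta_n+\gamma_n+\delta_n=1$, and $(\gamma_n+\delta_n)k\le\gamma_n\le K\delta_n$ for a constant $K\ge1$;

(P3) $0\le\rho<(1-k)/(1+k)$.

Put
$$\tag{1.4}\omega_n=\frac{\delta_n}{1-k},\qquad a_n=\alpha_n\omega_n,\qquad b_n=\min\{\omega_n,1-\omega_n\},\qquad \tau_n=\#\{i<n:\omega_i>\tfrac12\}.$$
By (P2), $\gamma_n\ge k\omega_n$, and so $0\le\omega_n\le\gamma_n+\delta_n\le1$. An *interval* is a finite set of consecutive nonnegative integers. We call an interval $J$ *short* if $\sum_J(a_n+b_n)\le1$. With $\mathbf T$ denoting the unit circle, our nonresonance condition is
$$\tag{R}\lim_{m\to\infty}\ \sup_{J\text{ short},\ \min J\ge m}\Big|\sum_{n\in J}a_n\zeta^{\tau_n}\Big|=0\qquad\text{for each }\zeta\in\mathbf T\setminus\{1\}.$$

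Under (P1)–(P3), Theorem 4.1 shows that the control sequences are admissible if and only if $\sum\alpha_n\delta_n=\infty$ and (R) holds. Corollary 4.2 gives the resulting exact criterion for (1.3) in Hilbert spaces. We do not treat Banach spaces.

Unlike (i)–(iv), condition (R) quantifies over a continuum. Theorem 5.1 determines when this is unavoidable. Fix $\{\beta_n\},\{\gamma_n\},\{\delta_n\}$ satisfying (P2), and assume (P3). Then either (R) holds for every $\{\alpha_n\}$ satisfying (P1), or the admissible ones form a complete coanalytic set. In the second case no countable combination of conditions on limits, series and inequalities is necessary and sufficient. For (1.3), recognizing the admissible computable sequences is $\Pi^1_1$-complete. This limits how far automated convergence analysis, developed for constant coefficients in [13, 14], can be extended to variable ones.

The main tool is a weighted nonlinear ergodic theorem, proved in Section 3. The theorems of Baillon [15] and of Brézis and Browder [16] use asymptotically shift-invariant weights. We assume only the decay of exponential sums, as in the linear spectral theory [17]. The result of Section 5 is in the spirit of the theorem of Ajtai and Kechris [18] on everywhere convergent Fourier series.

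## 2. Preliminaries

We write $D=\operatorname{diam}C$ and use $\rightharpoonup$ for weak convergence. If $T:C\to C$ is nonexpansive, then $\mathrm{Fix}(T)$ is nonempty, closed and convex, and $I-T$ is demiclosed. These facts and Kirszbraun's extension theorem can be found in [19].

**Lemma 2.1** ([20], [1, Lemmas 2.1 and 2.2]). *For $r>0$ and $x\in H$, exactly one point $z=T_r^{(F,\phi)}x$ of $C$ satisfies*
$$F(z,y)+\phi(y)-\phi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$
*The mapping $T_r^{(F,\phi)}$ is firmly nonexpansive, and the same holds for $(G,\psi)$. Moreover, $\Xi=\mathrm{Fix}(W)$, where*
$$W=T_\lambda^{(F,\phi)}(I-\lambda A)T_\mu^{(G,\psi)}(I-\mu B).$$

The next lemma collects standard facts.

**Lemma 2.2.** *Put $V=kI+(1-k)S$ and $T=VW$.*

(a) *$S$ is a $k$-strict pseudocontraction if and only if $V$ is nonexpansive.*

(b) *$W$ is nonexpansive, and there is $\nu\in(0,1]$ such that $\|Wx-p\|^2\le\|x-p\|^2-\nu\|x-Wx\|^2$ for $x\in C$ and $p\in\Xi$.*

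(c) *In a $(k,\rho)$-problem, $\mathrm{Fix}(T)=\mathrm{Fix}(S)\cap\Xi$.*

*Proof.* Part (a) follows from the identity
$$\|Vx-Vy\|^2=k\|x-y\|^2+(1-k)\|Sx-Sy\|^2-k(1-k)\|(I-S)x-(I-S)y\|^2.$$
Let $4\nu=\min\{1,\,2\eta_1/\lambda-1,\,2\eta_2/\mu-1\}$. Each of the four factors $U$ of $W$ satisfies
$$\|Ux-Uy\|^2\le\|x-y\|^2-4\nu\|(I-U)x-(I-U)y\|^2.$$
Adding these inequalities along the composition and using the Cauchy–Schwarz inequality gives (b). Finally, if $Tx=x$ and $p\in\mathrm{Fix}(S)\cap\Xi$, then $\|x-p\|\le\|Wx-p\|$. By (b), $Wx=x$, and hence $Vx=x$. The reverse inclusion in (c) is clear. ∎

We need a version of Xu's lemma [8] in which the errors are controlled only through sums over intervals, as in the Kushner–Clark condition of stochastic approximation [21].

**Lemma 2.3.** *Let $s_n\ge0$ and $s_{n+1}\le(1-ca_n)s_n+\xi_n$ for large $n$, where $c>0$, $a_n\ge0$, $a_n\to0$ and $\sum a_n=\infty$. Suppose that $\limsup_j\sum_{J_j}\xi_n\le0$ whenever the intervals $J_j$ satisfy $\min J_j\to\infty$ and $\sum_{J_j}a_n\le1$. Then $s_n\to0$.*

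*Proof.* Fix $\varepsilon>0$. Let $J=[l,m]$ have $\sum_Ja_n\le1$, with $l$ large. The numbers $\pi_n=\prod_{n<i\le m}(1-ca_i)$ are nonnegative and increase to $\pi_m=1$. Thus $\sum_J\pi_n\xi_n$ is a convex combination of the sums $\sum_{n=i}^m\xi_n$, $i\in J$, each of which is at most $\varepsilon$. It follows that
$$s_{m+1}\le\exp\Big(-c\sum_Ja_n\Big)s_l+\varepsilon.$$
Tile a tail of the integers by intervals with $\frac12\le\sum a_n\le1$. Applying the estimate to these intervals and to their initial parts gives $\limsup s_n\le\varepsilon+\varepsilon/(1-e^{-c/2})$. ∎

A subset of a Polish space is *coanalytic* if its complement is a projection of a Borel set. It is *complete coanalytic* if, in addition, every coanalytic subset of $\mathbf N^{\mathbf N}$ is a continuous preimage of it. Such a set is neither Borel nor analytic.

A *tree* is a subset of $\mathbf N^{<\mathbf N}$ closed under taking initial segments. It is *well-founded* if it has no infinite branch. The trees form a closed subset of $\{0,1\}^{\mathbf N^{<\mathbf N}}$.

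**Lemma 2.4** ([22, Sections 27 and 32], [23, Chapter 16]). *The set of well-founded trees is complete coanalytic. For every $\Pi^1_1$ set $E\subset\mathbf N$ there is a uniformly computable sequence of trees $\mathcal T_e$ such that $e\in E$ exactly when $\mathcal T_e$ is well-founded.*

## 3. Weak Convergence Theorem

In the following theorem the starting point may change from one mean to the next. This is what allows it to be applied to (1.2).

**Theorem 3.1.** *Let $T:C\to C$ be nonexpansive and let $\{p_j\}\subset C$. For each $j$, let $(c_{j,t})_{t\ge0}$ be a finitely supported probability vector. Suppose that*
$$\tag{3.1}M_j(\zeta):=\max_{m\ge0}\Big|\sum_{t\le m}c_{j,t}\zeta^t\Big|\to0\qquad\text{for each }\zeta\in\mathbf T\setminus\{1\}.$$
*Then every weak cluster point of $\sum_tc_{j,t}T^tp_j$ lies in $\mathrm{Fix}(T)$, and*
$$\sum_tc_{j,t}(T^{t+1}p_j-T^tp_j)\rightharpoonup0.$$

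*Proof.* Write $p_{j,t}=T^tp_j$ and fix $p\in\mathrm{Fix}(T)$. Every subsequence has a further subsequence along which the limits
$$g_s=\operatorname*{w-lim}_j\sum_tc_{j,t}\,p_{j,t+s}\in C,\qquad R(r,s)=\lim_j\sum_tc_{j,t}\langle p_{j,t+r}-p,\ p_{j,t+s}-p\rangle$$
exist for all $r,s\ge0$. It is enough to show that all the $g_s$ equal one fixed point of $T$. The argument has four steps.

**Step 1.** *There is a finite positive measure $\mathsf m$ on $\mathbf T$ such that, for all finitely supported real sequences $(\xi_s)$,*
$$\tag{3.2}\Big\|\sum_s\xi_s(g_s-p)\Big\|^2\le\int_{\mathbf T}\Big|\sum_s\xi_s\zeta^s\Big|^2d\mathsf m(\zeta).$$

Parseval's identity, (3.1) and dominated convergence give $\sum_tc_{j,t}^2\to0$. Hence, if $t\mapsto\varphi_{j,t}\in[0,D^2]$ is nonincreasing for each $j$, then
$$\tag{3.3}0\le\sum_tc_{j,t}(\varphi_{j,t}-\varphi_{j,t+1})\le D^2\max_tc_{j,t}\to0.$$
This applies to $\|p_{j,t+r}-p\|^2$ and to $\|p_{j,t+r}-p_{j,t+s}\|^2$. By polarization, $R(r+1,s+1)=R(r,s)$.

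The kernel $R$ is also symmetric and positive semidefinite. By Herglotz's theorem, $R(r,s)=\int\zeta^{r-s}d\mathsf m$ for a finite positive measure $\mathsf m$. Weak lower semicontinuity and convexity of $\|\cdot\|^2$ now yield
$$\Big\|\sum_s\xi_s(g_s-p)\Big\|^2\le\lim_j\sum_tc_{j,t}\Big\|\sum_s\xi_s(p_{j,t+s}-p)\Big\|^2=\sum_{r,s}\xi_r\xi_sR(r,s),$$
which is (3.2).

**Step 2.** *The means $q_N=\frac1N\sum_{s<N}g_s$ converge strongly to some $q\in C$, and*
$$\tag{3.4}\Big\|\sum_s\xi_s(g_s-q)\Big\|^2\le\int_{\mathbf T\setminus\{1\}}\Big|\sum_s\xi_s\zeta^s\Big|^2d\mathsf m(\zeta).$$

The polynomials $\frac1N\sum_{s<N}\zeta^s$ converge in $L^2(\mathsf m)$ to the indicator of $\{1\}$. So $\{q_N\}$ is a Cauchy sequence by (3.2). To obtain (3.4), apply (3.2) to the combination $\sum_s\xi_s(g_s-p)-(\sum_s\xi_s)(q_N-p)$ and let $N\to\infty$.

**Step 3.** *The point $q$ is fixed by $T$.*

Let $x\in C$ and $p'\in\mathrm{Fix}(T)$. Expand the inequality $\|Tx-p_{j,t+s+1}\|^2\le\|x-p_{j,t+s}\|^2$ about $p'$, average with the weights $c_{j,t}$, and use (3.3). In the limit we obtain
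$$\tag{3.5}\|Tx-p'\|^2-2\langle Tx-p',g_{s+1}-p'\rangle\le\|x-p'\|^2-2\langle x-p',g_s-p'\rangle.$$
Averaging over $s<N$ and letting $N\to\infty$ gives $\|Tx-q\|\le\|x-q\|$. The choice $x=q$ shows that $Tq=q$.

**Step 4.** *$g_s=q$ for every $s$.*

Translate so that $q=0$, and iterate (3.5) with $p'=0$. For $t\le m$ this gives
$$\tag{3.6}2\langle p_{j,t+s},g_s\rangle\le2\langle p_{j,m+s},g_{s+m-t}\rangle+\|p_{j,t+s}\|^2-\|p_{j,m+s}\|^2.$$
Fix $N\ge1$. The function $t\mapsto\|p_{j,t+s}\|^2$ is nonincreasing. We can therefore cover the support of $c_{j,\cdot}$ by at most $N$ disjoint intervals, on each of which it varies by at most $D^2/N$. For such an interval $J$, with $m=\max J$, inequality (3.4) gives
$$\Big\|\sum_{t\in J}c_{j,t}\,g_{s+m-t}\Big\|^2\le4\int_{\mathbf T\setminus\{1\}}M_j^2\,d\mathsf m=:\varepsilon_j^2.$$
The measure $\mathsf m$ does not depend on $j$, and $M_j\le1$. Hence $\varepsilon_j\to0$ by dominated convergence. Multiplying (3.6) by $c_{j,t}$ and summing over all the intervals, we get
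$$2\sum_tc_{j,t}\langle p_{j,t+s},g_s\rangle\le2ND\varepsilon_j+D^2/N.$$
Thus $2\|g_s\|^2\le D^2/N$ for every $N$, and $g_s=0$. ∎

**Corollary 3.1.** *Let $T:C\to C$ be nonexpansive. Let $x^*\in\mathrm{Fix}(T)$ and $u\in H$ satisfy $\langle u,q-x^*\rangle\le0$ for all $q\in\mathrm{Fix}(T)$, and put*
$$\tag{3.7}f(x)=(1-k)\langle u,x-x^*\rangle+k\langle u,x-Tx\rangle.$$
*If the finitely supported weights $c_{j,t}\ge0$ satisfy $\sum_tc_{j,t}\le1$ and (3.1), then $\limsup_j\sum_tc_{j,t}f(T^tp_j)\le0$ for every $\{p_j\}\subset C$.*

*Proof.* Pass to a subsequence that realizes the upper limit and along which $\sum_tc_{j,t}$ converges. If this limit is zero, the claim follows because $f$ is bounded. Otherwise, normalize the weights and apply Theorem 3.1 along a subsequence on which the means converge weakly. ∎

## 4. Strong Convergence Theorem

**Theorem 4.1.** *Assume (P1)–(P3). The following statements are equivalent.*

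(a) *The control sequences are admissible.*

(b) *The sequence $\{x_n\}$ in (1.2) converges to $x^*$ for every $(k,\rho)$-problem in which $C$ is the unit disc of $\mathbf R^2$, $Q$ is constant, and $F,G,\phi,\psi,A,B$ vanish.*

(c) *$\sum\alpha_n\delta_n=\infty$ and (R) holds.*

*When they hold, $z_n\to y^*=T_\mu^{(G,\psi)}(x^*-\mu Bx^*)$, and $(x^*,y^*)$ solves (1.1).*

*Proof.* The last assertion follows from (a), continuity and Lemma 2.1. It is clear that (a) implies (b).

Put $\gamma_n'=\gamma_n-k\omega_n$. By (P2),
$$\beta_n+\gamma_n'+\omega_n=1,\qquad 0\le\gamma'_n\le\min\{K\omega_n,1-\omega_n\}\le Kb_n.$$
In the notation of Lemma 2.2, the last line of (1.2) becomes
$$\tag{4.1}x_{n+1}=\beta_nx_n+\gamma_n'Wx_n+\omega_nv_n,\qquad v_n=Vy_n-k\alpha_n(Qx_n-Wx_n).$$
Let $\sigma_n=\tau_{n+1}-\tau_n\in\{0,1\}$, so that $|\omega_n-\sigma_n|=b_n$.

**Step 1.** *(b) implies (c).*

Identify $\mathbf R^2$ with $\mathbf C$, and take $Q\equiv1$ and $x_0=0$. Here $W=I$. For $S=I$ we have $x^*=1$ and $1-x_n=\prod_{i<n}(1-\alpha_i\delta_i)$. Since $\alpha_i<1$, convergence forces $\sum\alpha_n\delta_n=\infty$.

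Now let $\zeta\in\mathbf T\setminus\{1\}$, $r=(1-k)^2/4$ and $r'=(1-k)/2$. Define $Vx=\zeta x$ for $|x|\le r$, and $Vx=kx$ for $|x|\ge r'$. If $|x|\le r$ and $|y|\ge r'$, then
$$|\zeta x-ky|\le r+k|y|\le|y|-r\le|x-y|.$$
By Kirszbraun's theorem, $V$ extends to a nonexpansive mapping of $\mathbf C$.

The mapping $S=(V-kI)/(1-k)$ vanishes for $|x|\ge r'$ and has modulus at most $(1+k)/2$ elsewhere. It is therefore a $k$-strict pseudocontraction of the unit disc. Its fixed point set is convex and has $0$ as an isolated point, so $x^*=0$.

By (b) and (P1), $x_n\to0$ and $y_n\to0$. Hence, for large $n$,
$$x_{n+1}=(1-\omega_n+\omega_n\zeta)x_n+a_n(\zeta-k)(1-x_n),$$
and consequently
$$|x_{n+1}-\zeta^{\sigma_n}x_n-(\zeta-k)a_n|\le2(a_n+b_n)|x_n|.$$
Multiply by $\zeta^{-\tau_{n+1}}$ and sum over a short interval $J$ with $\min J$ large. The first two terms telescope, and we find
$$|\zeta-k|\,\Big|\sum_Ja_n\zeta^{-\tau_{n+1}}\Big|\le4\sup_{n\ge\min J}|x_n|.$$
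We have $\tau_{n+1}=\tau_n+1$ unless $\sigma_n=0$, in which case $a_n=\alpha_nb_n$. So replacing $\tau_{n+1}$ by $\tau_n+1$ changes the sum by at most $2\max_J\alpha_n$. Taking complex conjugates gives (R).

In the remaining steps we assume (c) and prove (a). Fix a $(k,\rho)$-problem and translate so that $x^*=0$. Put $T=VW$, $u=Q0$ and
$$w_n=\|x_n-Wx_n\|,\qquad r_n=\|x_n-Tx_n\|.$$
By Lemma 2.2(c) and the definition of $x^*$, Corollary 3.1 applies to $T$ and $u$. The function in (3.7) is $f(x)=\langle u,x-kTx\rangle$, and it is $2D$-Lipschitz.

**Step 2.** *We have*
$$\tag{4.2}\|x_{n+1}-T^{\sigma_n}x_n\|\le e_n:=Kb_nw_n+b_nr_n+2Da_n,\qquad r_{n+1}\le r_n+2e_n.$$
*Moreover, with $d_n=a_n+\omega_nw_n^2+b_nr_n^2$ and $L_1=1+20D^2/\nu$,*
$$\tag{4.3}\sum_Jd_n\le L_1\qquad\text{for every interval }J\text{ with }\sum_Ja_n\le1.$$

Let $\tilde x_n=\beta_nx_n+\gamma_n'Wx_n+\omega_nTx_n$. Since $\|v_n-Tx_n\|\le2D\alpha_n$, we have $\|x_{n+1}-\tilde x_n\|\le2Da_n$. Also
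$$\tilde x_n-T^{\sigma_n}x_n=\gamma_n'(Wx_n-x_n)+(\omega_n-\sigma_n)(Tx_n-x_n).$$
This proves the first inequality in (4.2). The second follows because $I-T$ is $2$-Lipschitz and $\|(I-T)T^{\sigma_n}x_n\|\le r_n$.

Next, $\|Tx_n\|^2\le\|Wx_n\|^2\le\|x_n\|^2-\nu w_n^2$. The identity for the squared norm of a convex combination gives
$$\|\tilde x_n\|^2\le\|x_n\|^2-\nu(\gamma_n'+\omega_n)w_n^2-\beta_n\omega_nr_n^2-\gamma_n'\omega_n\|Wx_n-Tx_n\|^2.$$
We now use $r_n^2\le2w_n^2+2\|Wx_n-Tx_n\|^2$ and $\omega_n(\beta_n+\gamma_n')=\omega_n(1-\omega_n)\ge b_n/2$. This yields
$$\frac\nu4(\omega_nw_n^2+b_nr_n^2)\le\|x_n\|^2-\|\tilde x_n\|^2\le\|x_n\|^2-\|x_{n+1}\|^2+4D^2a_n.$$
Summing over $J$ proves (4.3).

**Step 3.** *If the $J_j$ are short intervals with $\min J_j\to\infty$, then*
$$\tag{4.4}\limsup_j\sum_{n\in J_j}a_nf(x_n)\le0.$$

We have $\sum_{J_j}e_n\le(K+1)D$. Given $\varepsilon>0$, group the indices $n\in J_j$ according to the integer part of $\varepsilon^{-1}\sum_{i\in J_j,\,i<n}e_i$. This cuts $J_j$ into at most $1+(K+1)D/\varepsilon$ intervals. If $J$ is one of them and $l=\min J$, then (4.2) gives
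$$\|x_n-T^{\tau_n-\tau_l}x_l\|\le\varepsilon,\qquad n\in J.$$
Therefore
$$\sum_Ja_nf(x_n)\le\sum_tc_tf(T^tx_l)+2D\varepsilon\sum_Ja_n,\qquad c_t=\sum_{n\in J,\ \tau_n-\tau_l=t}a_n.$$
Each partial sum $\sum_{t\le m}c_t\zeta^t$ equals $\zeta^{-\tau_l}\sum_{J'}a_n\zeta^{\tau_n}$ for a short interval $J'\subset J_j$. By (R), these weights satisfy (3.1) as $j\to\infty$. Applying Corollary 3.1 to each of the boundedly many pieces shows that the upper limit in (4.4) is at most $2D\varepsilon$. As $\varepsilon$ is arbitrary, (4.4) follows.

**Step 4.** *Inequality (4.4) holds for all intervals $J_j$ with $\min J_j\to\infty$ and $\sum_{J_j}a_n\le1$.*

For large $j$ we have $a_n+b_n\le\frac23$ on $J_j$. Cut $J_j$, from left to right, into maximal short intervals, which we call blocks. Every block except the last has $\sum(a_n+b_n)>\frac13$.

Let $0<\varepsilon<\frac16$. Call a block $J$ *quiet* if it has a predecessor $J'$ and both $\sum_Jd_n\le\varepsilon$ and $\sum_{J'}d_n\le\varepsilon$. By (4.3), at most $1+2L_1/\varepsilon$ blocks are not quiet. By Step 3, their total contribution to (4.4) has upper limit at most zero.

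Let $J$ be quiet. Then $\sum_{J'}b_n\ge\frac16$, so $r_i^2\le6\varepsilon$ for some $i\in J'$. The Cauchy–Schwarz inequality and $b_n\le\omega_n$ give
$$\sum_{J'\cup J}e_n\le2(K+1)\sqrt\varepsilon+4D\varepsilon.$$
By (4.2), $r_n\le L_2\sqrt\varepsilon$ for all $n\in J$, where $L_2$ depends only on $K$ and $D$. The quiet blocks therefore contribute at most $\chi(L_2\sqrt\varepsilon)$, where
$$\chi(t)=\sup\{f(x):x\in C,\ \|x-Tx\|\le t\}\ge f(0)=0.$$
Weak compactness of $C$ and demiclosedness of $I-T$ imply that $\chi(t)\to0$ as $t\downarrow0$. Letting $\varepsilon\to0$ proves the claim.

**Step 5.** *$x_n\to0$.*

Put $q_n=Qx_n-Wx_n$. Then $y_n=Wx_n+\alpha_nq_n$, $v_n=Vy_n-k\alpha_nq_n$ and $\|Vy_n-Tx_n\|\le\alpha_nD$. Since $\|Vy_n\|\le\|y_n\|$,
$$\|v_n\|^2\le\|Wx_n\|^2+2\alpha_n\langle q_n,Wx_n-kTx_n\rangle+4D^2\alpha_n^2.$$
Write $q_n=u+(Qx_n-u)-Wx_n$ and use $\|Tx_n\|\le\|Wx_n\|\le\|x_n\|$. We obtain
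$$\langle q_n,Wx_n-kTx_n\rangle\le f(x_n)+Dw_n+\rho(1+k)\|x_n\|^2-(1-k)\|Wx_n\|^2.$$
By (P3), $c=2[1-k-\rho(1+k)]$ is positive. By (4.1), $\|x_{n+1}\|^2\le(1-\omega_n)\|x_n\|^2+\omega_n\|v_n\|^2$. Hence, as soon as $\alpha_n\le\frac12$,
$$\|x_{n+1}\|^2\le(1-ca_n)\|x_n\|^2+a_n\big(2f(x_n)+2Dw_n+4D^2\alpha_n\big).$$
On an interval $J$ with $\sum_Ja_n\le1$, inequality (4.3) gives
$$\sum_Ja_nw_n\le\big(L_1\max_J\alpha_n\big)^{1/2},\qquad\sum_Ja_n\alpha_n\le\max_J\alpha_n.$$
Together with Step 4, this verifies the hypotheses of Lemma 2.3. Thus $x_n\to0$. ∎

**Corollary 4.1.** *Assume (P1)–(P3). If $\sum\alpha_n\delta_n=\infty$, $\beta_n>0$ for large $n$, and $\alpha_n/\beta_n\to0$, then the control sequences are admissible.*

*Proof.* Since $\beta_n\omega_n\le(1-\omega_n)\omega_n\le b_n$, we have $a_n\le(\alpha_n/\beta_n)b_n$ for large $n$. This implies (R). ∎

**Remark 4.1.** The strict inequality $\alpha_n<1$ was used only in Step 1. Hence Corollary 4.1 contains Theorem 1.1 and shows that condition (iv) there can be omitted.

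**Corollary 4.2.** *Let $\{\alpha_n\}\subset[0,1)$. The following statements are equivalent.*

(a) *For every closed convex subset $E$ of a real Hilbert space, every nonexpansive $S:E\to E$ with a fixed point, and all $u,h_0\in E$, the iteration (1.3) converges strongly to $P_{\mathrm{Fix}(S)}u$.*

(b) *$\alpha_n\to0$, $\sum\alpha_n=\infty$, and for each $\zeta\in\mathbf T\setminus\{1\}$,*
$$\tag{4.5}\lim_{l\to\infty}\ \sup\Big\{\Big|\sum_{n=l}^m\alpha_n\zeta^n\Big|:\ m\ge l,\ \sum_{n=l}^m\alpha_n\le1\Big\}=0.$$

*Proof.* After intersecting $E$ with a large ball centered at $P_{\mathrm{Fix}(S)}u$, we may assume that it is bounded. Take the trivial system, $k=\rho=0$, $Q\equiv u$, $\beta_n=\gamma_n=0$, $\delta_n=1$ and $x_0=Sh_0$. Then $x_n=Sh_n$ and $y_n=h_{n+1}$, and (R) becomes (4.5). Since $\|y_n-x_n\|\le D\alpha_n$, Theorem 4.1 shows that (b) implies (a).

Conversely, assume (a). The choice $E=[0,1]$, $S=0$, $u=1$ gives $h_{n+1}=\alpha_n$, so $\alpha_n\to0$. Step 1 above, with $h_0=0$, gives the other two conditions. ∎

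**Remark 4.2.** Summation by parts gives
$$|1-\zeta|\,\Big|\sum_J\alpha_n\zeta^n\Big|\le2\max_J\alpha_n+\sum_J|\alpha_{n+1}-\alpha_n|.$$
So, when $\alpha_n\to0$, (4.5) follows from Wittmann's condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$, and also from Xu's condition $\alpha_{n+1}/\alpha_n\to1$. It holds for rapidly oscillating sequences as well. An example is $\alpha_n=(2+\cos(\sqrt2\pi n^2))/(n+4)$, by Weyl's equidistribution theorem and summation by parts.

## 5. Dichotomy Theorem

Fix a computable bijection $\ell:\mathbf N^{<\mathbf N}\to\{1,2,\dots\}$ such that $\ell(s)<\ell(s')$ whenever $s$ is a proper initial segment of $s'$. Writing $\preceq$ for the initial segment relation, define
$$\theta_s=1+\sum_{s'\preceq s}2^{-\ell(s')^2}\in[1,2],\qquad m(s)=\ell(s)^2+2\ell(s)\ge3.$$

**Lemma 5.1.** *Let $\mathcal T$ be a tree.*

(a) *If $\mathcal T$ has an infinite branch, there is $\theta\in[1,2]$ with $2^{m(s)}|\theta-\theta_s|\le1$ for infinitely many $s\in\mathcal T$.*

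(b) *If $\mathcal T$ is well-founded, then for all $\theta\in\mathbf R$ and $L>0$ only finitely many $s\in\mathcal T$ satisfy $2^{m(s)}|\theta-\theta_s|\le L$.*

*Proof.* For $l\ge1$ we have $\sum_{i>l}2^{-i^2}\le2^{-l^2-2l}$. This proves (a), with $\theta$ the limit of $\theta_s$ along the branch.

For (b), suppose that $s$ and $s'$ both satisfy the inequality, that $\ell(s)<\ell(s')$, and that $s\not\preceq s'$. The term $2^{-\ell(s)^2}$ occurs in $\theta_s$ but not in $\theta_{s'}$. So the first term $2^{-i^2}$ that occurs in just one of the two sums has $i\le\ell(s)$. Consequently
$$\tfrac12\,2^{-\ell(s)^2}\le2^{-i^2}-2^{-i^2-2i}\le|\theta_s-\theta_{s'}|\le2L\,2^{-m(s)},$$
and so $4^{\ell(s)}\le4L$. Thus, apart from finitely many nodes, those satisfying the inequality form a chain. A chain in a well-founded tree is finite. ∎

**Theorem 5.1.** *Fix $k$, $\rho$ and sequences $\{\beta_n\},\{\gamma_n\},\{\delta_n\}$ satisfying (P2) and (P3). Let $\mathcal A\subset[0,1]^{\mathbf N}$ be the set of sequences $\{\alpha_n\}$ that satisfy (P1) and make the control sequences admissible. Put*
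$$\Lambda=\sup\Big\{\sum_J\omega_n:\ J\text{ an interval with }\sum_Jb_n\le1\Big\}.$$

(A) *If $\Lambda<\infty$, then $\mathcal A$ consists exactly of the sequences satisfying (P1) and $\sum\alpha_n\delta_n=\infty$.*

(B) *If $\Lambda=\infty$, then $\mathcal A$ is complete coanalytic. In particular, it is not a Borel set.*

*Proof.* If $\Lambda<\infty$, then $\sum_Ja_n\le\Lambda\max_J\alpha_n$ on every short interval. So (R) follows from (P1), and Theorem 4.1 gives (A). We now assume $\Lambda=\infty$.

**Step 1.** *$\mathcal A$ is coanalytic.*

The conditions (P1) and $\sum\alpha_n\delta_n=\infty$ are Borel. The pairs $(\{\alpha_n\},\zeta)$ for which the limit relation in (R) fails form a Borel subset of $[0,1]^{\mathbf N}\times(\mathbf T\setminus\{1\})$. The projection of this set consists of the sequences that violate (R). The claim follows from Theorem 4.1.

**Step 2.** *Construction of a continuous map $\mathcal T\mapsto\alpha^{\mathcal T}$.*

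Recall that $\omega_n\le\sigma_n+b_n$. Since $\Lambda=\infty$, there are intervals with $\sum b_n\le1$ that contain arbitrarily many indices with $\sigma_n=1$. This remains true after discarding finitely many indices. We can therefore choose successive disjoint intervals $E_3<E_4<\cdots$ such that $\sum_{E_m}b_n\le1$ and $E_m$ contains exactly $2^m$ indices with $\sigma_n=1$. Along these indices, $\tau_n$ runs through $2^m$ consecutive integers.

Let $\mathcal T$ be a tree. For $n\in E_m$ with $\sigma_n=1$, define $\alpha_n^{\mathcal T}=a_n/\omega_n$, where
$$a_n=\begin{cases}2^{-m}\big(2+\cos(\tau_n\theta_s)\big)&\text{if }m=m(s)\text{ for some }s\in\mathcal T,\\ 2^{1-m}&\text{otherwise.}\end{cases}$$
For all other $n$, put $\alpha_n^{\mathcal T}=0$. Each term depends on the membership of at most one node in $\mathcal T$, so the map is continuous.

On $E_m$ we have $\alpha_n^{\mathcal T}\le6\cdot2^{-m}\le\frac34$ and $1\le\sum_{E_m}a_n\le3$. Thus (P1) holds and $\sum\alpha_n^{\mathcal T}\delta_n=\infty$. By Theorem 4.1, $\alpha^{\mathcal T}\in\mathcal A$ if and only if (R) holds. By conjugation, it suffices to test (R) at $\zeta=e^{i\theta}$ with $\theta\in(0,\pi]$.

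A sum of $e^{it\varphi}$ over consecutive integers $t$ has modulus at most $1/|\sin(\varphi/2)|$. Also $\theta+\theta_s\in[1,\pi+2]$. Hence, for every interval $J\subset E_m$,
$$\tag{5.1}\sum_Ja_ne^{i\tau_n\theta}=2^{-m-1}\sum_{n\in J,\ \sigma_n=1}e^{i\tau_n(\theta-\theta_s)}+O(2^{-m}).$$
The first term on the right is present only when $m=m(s)$ with $s\in\mathcal T$. The implied constant depends only on $\theta$.

**Step 3.** *If $\mathcal T$ is well-founded, then $\alpha^{\mathcal T}\in\mathcal A$.*

Fix $\theta\in(0,\pi]$. Since $|\theta-\theta_s|\le\pi$, the first term in (5.1) has modulus at most $\pi/(2^{m(s)+1}|\theta-\theta_s|)$. By Lemma 5.1(b), the sums (5.1) tend to zero as $m\to\infty$, uniformly in $J\subset E_m$. A short interval cannot contain two of the $E_m$, so it meets at most three of them. Therefore (R) holds.

**Step 4.** *If $\mathcal T$ is not well-founded, then $\alpha^{\mathcal T}\notin\mathcal A$.*

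Take $\theta$ from Lemma 5.1(a). For infinitely many $m=m(s)$, the $2^m$ phases in (5.1) with $J=E_m$ differ from the first one by at most $1$. For these $m$,
$$\Big|\sum_{E_m}a_ne^{i\tau_n\theta}\Big|\ge\tfrac12\cos1-O(2^{-m}).$$
Since $\sum_{E_m}(a_n+b_n)\le4$, and $a_n+b_n\le\frac23$ for large $n$, each $E_m$ with $m$ large is a disjoint union of at most $13$ short intervals. So (R) fails.

The set of well-founded trees is thus a continuous preimage of $\mathcal A$. Lemma 2.4 and Step 1 complete the proof. ∎

**Remark 5.1.** If $\liminf\beta_n>0$, as in Theorem 1.1, then $b_n\ge\beta_n\omega_n$ shows that (A) applies. If instead $\beta_n\to0$ and $\gamma_n\to k$, however slowly, then $\omega_n\to1$ and (B) applies.

**Corollary 5.1.** *In case (B), no countable family of $(k,\rho)$-problems suffices to test the admissibility of sequences satisfying (P1).*

*Proof.* For a fixed problem, each $x_n$ depends continuously on $\{\alpha_n\}$. The sequences satisfying (P1) for which (1.2) converges to the solution on countably many given problems therefore form a Borel set. This set cannot equal $\mathcal A$. ∎

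**Corollary 5.2.** *Let $\mathcal H$ be the set of sequences in $[0,1)$ for which Halpern's iteration has property (a) of Corollary 4.2.*

(a) *$\mathcal H$ is complete coanalytic. So is its subset defined by $1/n\le\alpha_n\le6/n$ for all $n\ge8$.*

(b) *The set of programs that compute a sequence in $\mathcal H$ is $\Pi^1_1$-complete. Here a program computes $\{\alpha_n\}$ if, on input $(n,i)$, it returns a rational number within $2^{-i}$ of $\alpha_n$.*

*Proof.* Here $\omega_n=1$, $b_n=0$ and $\tau_n=n$. By Corollary 4.2, $\mathcal H$ is the corresponding set $\mathcal A$. In Step 2 above, take $E_m=[2^m,2^{m+1}-1]$. Then $1/n\le\alpha_n^{\mathcal T}\le6/n$ for $n\ge8$, which proves (a).

With this choice, $\alpha^{\mathcal T}$ is computable uniformly from $\mathcal T$. Lemma 2.4 then gives $\Pi^1_1$-hardness. For membership in $\Pi^1_1$, note that computing a sequence in $[0,1)$ is an arithmetical property of a program. Condition (b) of Corollary 4.2 is arithmetical apart from one universal quantifier over $\zeta$. ∎
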